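\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}

\renewcommand\epsilon\varepsilon
\renewcommand\phi\varphi
\renewcommand\geq\geqslant
\renewcommand\leq\leqslant
\newcommand{\E}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\tbar}{\overline{\mathcal{T}}}
\newcommand{\wbar}{\overline{W}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\one}{\mathbf{1}}

\numberwithin{equation}{section}
\newtheorem{The}[equation]{Theorem}
\newtheorem{Lem}[equation]{Lemma}
\newtheorem{Pro}[equation]{Proposition}
\newtheorem{Cor}[equation]{Corollary}
\theoremstyle{definition}
\newtheorem{Rem}[equation]{Remark}
\newtheorem{Exe}[equation]{Example}

\title{A sharp form of cost independence for weak optimal transport in every dimension}
\author{Claude}
\date{Autonomous unpublished manuscript}

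\begin{document}
\maketitle

\begin{abstract}
On the real line, optimal transfer plans do not depend on the convex cost. We show what remains of this in $\RR^n$. If the weak and the classical transport costs between two measures agree for $\|x-y\|^q$, then the optimal map realizes every distance $W_p$, $1<p<\infty$, up to the factor $(p+q-2)/(2\sqrt{(p-1)(q-1)})$. The measures need no regularity, and this is the best factor valid in all dimensions. The result applies to every Brenier map that is a contraction. For arbitrary measures, the optimal weak map is controlled in $L^p$ by $W_p$ exactly when $p\geq q$. Our construction also gives maximal $L^p$ regularity, with the best constant, for gradient flows of convex functions.
\end{abstract}
Key words: weak transport; Hopf--Lax formula; cyclical monotonicity; Brenier map; maximal regularity

\section{Introduction}
\subsection{Classical and weak transport costs}

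We work in $\RR^n$ with the Euclidean norm $\|\cdot\|$, and write $\cP_1(\RR^n)$ for the probability measures having a first moment. A \emph{cost} is a $C^1$ function $\theta:\RR^+\to\RR^+$ with $\theta(0)=\theta'(0)=0$ whose derivative increases strictly to $+\infty$. For a vector $v$ we abbreviate $\theta(\|v\|)$ to $\theta(v)$. This function of $v$ is strictly convex and $C^1$, with $\nabla\theta(v)=\theta'(\|v\|)v/\|v\|$.

Let $\mu,\nu\in\cP_1(\RR^n)$. If $(X,Y)$ is a coupling of $\mu$ and $\nu$, its \emph{barycentric map} is $T(x)=\E[Y|X=x]$. The classical transport cost and the weak transport cost of \cite{GRST} are
\[
\cT_\theta(\mu,\nu)=\inf\E\,\theta(X-Y),\qquad
\tbar_\theta(\nu|\mu)=\inf\E\,\theta(X-T(X)).
\]
Both infima run over all couplings and are attained \cite{Vil,BBP1}, and $\tbar_\theta\leq\cT_\theta$ by Jensen's inequality. When $\tbar_\theta$ is finite, strict convexity shows that all its optimal plans have the same barycentric map. We call it the \emph{optimal weak map}. For $\theta_p(r)=r^p/p$, $p\geq1$, we put
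\[
W_p(\mu,\nu)=\big(p\,\cT_{\theta_p}(\mu,\nu)\big)^{1/p},\qquad
\wbar_p(\nu|\mu)=\big(p\,\tbar_{\theta_p}(\nu|\mu)\big)^{1/p}.
\]

On the line, neither problem has an optimizer that depends on $\theta$. For $\cT_\theta$ this is classical. For $\tbar_\theta$ it is due to Gozlan, Roberto, Samson, Shu and Tetali \cite{GRSST}; see also \cite{ACJ,BBP2}. Shu \cite{Shu} explained this through the Hopf--Lax formula
\[
Q_t^\theta f(x)=\inf_y\Big\{f(y)+t\,\theta\Big(\frac{x-y}{t}\Big)\Big\},\qquad f\text{ convex}.
\]
To replace $\theta$ by another cost $\alpha$ without moving the minimizers, one needs a function $\phi$ with
\begin{equation}\label{eq:exact}
\nabla\phi=G(\|\nabla f\|)\frac{\nabla f}{\|\nabla f\|},\qquad G=\alpha'\circ(\theta')^{-1}.
\end{equation}
On the line such a function always exists. In $\RR^n$ the curl of the right-hand side is $u^{-2}(uG'(u)-G(u))\,\nabla u\wedge\nabla f$, where $u=\|\nabla f\|$. Shu was thus led to his Property $\mathcal F$, which asks that $\nabla f$ be an eigenvector of $\mathrm{Hess}\,f$. Under this property and some smoothness, he proved that the weak and classical costs agree and that one map is optimal for all costs.

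Property $\mathcal F$ is very restrictive, whereas equality of the two costs is not. Gozlan and Juillet \cite{GJ} proved that $\wbar_2=W_2$ exactly when the Brenier map from $\mu$ to $\nu$ is a contraction. This is the situation of Caffarelli's theorem \cite{Caf,FGP}.

\subsection{Description of the results}

Since exact independence of the cost is so rare for $n\geq2$, we give the questions of \cite{Shu} a quantitative form.
\begin{itemize}
\item If $\tbar_\theta=\cT_\theta$, how far is the optimal map from being optimal for another cost?
\item For arbitrary measures, which other costs control the optimal weak map?
\end{itemize}

Section 2 contains the main result, Theorem \ref{thm:main}. For power costs it reads as follows. If $\wbar_q(\nu|\mu)=W_q(\mu,\nu)<\infty$ for one $q\in(1,\infty)$, then the optimal map $T$ satisfies
\begin{equation}\label{eq:main}
\|T-\id\|_{L^p(\mu)}\leq\frac{p+q-2}{2\sqrt{(p-1)(q-1)}}\;W_p(\mu,\nu)\qquad\text{for all }1<p<\infty,
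\end{equation}
and no smaller constant works in all dimensions. The reason is that, for these costs, \emph{every} convex function admits a solution of \eqref{eq:exact} up to a bounded angle. The angle is given by an integral of Shu's obstruction $uG'-G$ (Proposition \ref{pro:key}).

In Section 3 the measures are arbitrary. We prove that the optimal weak map for $\theta_q$ satisfies $\|T-\id\|_{L^p(\mu)}\leq C(p,q)W_p(\mu,\nu)$ when $p\geq q$. We also prove that $\wbar_q=W_q$ implies $W_p\leq C(p,q)\wbar_p$ when $1<p\leq q$. Examples in the plane show that the order of the exponents cannot be reversed in either statement. They also show that the identity $\tbar_{\alpha+\beta}=\tbar_\alpha+\tbar_\beta$ of \cite{GRSST,Shu} fails there even up to a constant. In this section we do not find the best constants.

Section 4 gives two applications. A contracting Brenier map realizes $W_p$ up to the factor $p/(2\sqrt{p-1})$, while for $p\neq2$ no bound holds among $(1+\epsilon)$-Lipschitz Brenier maps. Moreover, Brezis' maximal $L^2$ regularity theorem for gradient flows \cite{Bre} extends to every $L^p$, $1<p<\infty$, with the same sharp factor.

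The earlier estimates known to us that measure an optimal map in another norm rely on the density of the source. They assume a lower bound on it \cite{BJR}, or closeness to Lebesgue measure on large scales \cite{GHO,GKT}, and their constants depend on the dimension. Here the measures may be atomic or singular.

We borrow several tools. Section 2 combines McShane's extension formula \cite{McS} with Rockafellar's construction of a potential from chains \cite{Roc}. Section 3 uses Lipschitz truncations as test functions, as Lewis \cite{Lew} does for elliptic systems, and then integrates over the truncation level as in martingale theory \cite{Gar}.

\section{Transport when the two costs agree}

Convex functions are always proper and lower semicontinuous. We write $(z,\xi)\in\partial f$ for $\xi\in\partial f(z)$.

\subsection{Changing the cost in the Hopf--Lax formula}

In this subsection the space is any real Hilbert space $H$. Fix a continuous $G:\RR^+\to\RR^+$, of class $C^1$ on $(0,\infty)$, with $G(0)=0$. Define $S,R\geq0$ by
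\begin{equation}\label{eq:S}
S(\lambda)^2=\int_0^\lambda\frac{(uG'(u)-G(u))^2}{2u}\,du,\qquad R^2=G^2+S^2,
\end{equation}
and assume that they are finite. For $\xi\in H$ of norm $\lambda$, consider the nonempty cap
\[
B(\xi)=\{\eta\in H:\ \|\eta\|\leq R(\lambda),\ \langle\eta,\xi\rangle\geq\lambda G(\lambda)\}
\]
and its support function $h_\xi(v)=\sup_{\eta\in B(\xi)}\langle\eta,v\rangle$. The function $h_\xi$ is continuous and subadditive, and $h_0=0$.

\begin{Pro}\label{pro:key}
For every convex function $f$ on $H$ there is a lower semicontinuous $\phi:H\to\RR\cup\{+\infty\}$, finite wherever $\partial f$ is nonempty, such that
\begin{equation}\label{eq:key}
\phi(z)\leq\phi(y)+h_\xi(z-y)\qquad\text{for all }(z,\xi)\in\partial f,\ y\in H.
\end{equation}
\end{Pro}

Where both functions are differentiable, \eqref{eq:key} gives $\nabla\phi\in B(\nabla f)$. So $\nabla\phi$ makes an angle at most $\arctan(S/G)$ with $\nabla f$. This is our substitute for \eqref{eq:exact}.

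The proof needs two lemmas. For $c,\lambda\geq0$ put
\[
L(c,\lambda)=\sqrt{S(\lambda)^2+(c\lambda-G(\lambda))^2}.
\]

\begin{Lem}\label{lem:L}
$(i)$ For each $c\geq0$, the function $\lambda\mapsto L(c,\lambda)$ is non-decreasing.

$(ii)$ For all $\xi,v\in H$, we have $h_\xi(v)=\inf_{c\geq0}\{c\langle\xi,v\rangle+L(c,\|\xi\|)\|v\|\}$.
\end{Lem}

\begin{proof}
$(i)$ For $\lambda>0$,
\[
\partial_\lambda (L^2)=\frac{(\lambda G'-G)^2}{2\lambda}+2(c\lambda-G)(c-G')=\frac{(2c\lambda-G-\lambda G')^2}{2\lambda}\geq0 .
\]

$(ii)$ Let $\lambda=\|\xi\|$. For $\eta\in B(\xi)$ and $c\geq0$,
\begin{equation}\label{eq:ball}
\|\eta-c\xi\|^2\leq R^2-2c\lambda G+c^2\lambda^2=L(c,\lambda)^2 .
\end{equation}
Hence $h_\xi(v)$ is at most the infimum. For the converse we may assume $\lambda>0$ and $\|v\|=1$. Let $e=\xi/\lambda$, and let $\gamma\in[0,\pi]$ be the angle between $e$ and $v$. If $R\cos\gamma\geq G$, take $\eta=Rv$ and $c=0$. If $\gamma=\pi$, take $\eta=Ge$ and let $c\to\infty$.

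In the remaining case $0<\gamma<\pi$ and $S\cos\gamma\leq G\sin\gamma$. Write $v=e\cos\gamma+e'\sin\gamma$, with $e'$ a unit vector orthogonal to $e$. Take $\eta=Ge+Se'\in B(\xi)$ and $c=(G-S\cot\gamma)/\lambda\geq0$. Then $L(c,\lambda)=S/\sin\gamma$, and
\[
c\langle\xi,v\rangle+L(c,\lambda)=G\cos\gamma+S\sin\gamma=\langle\eta,v\rangle.\qedhere
\]
\end{proof}

\begin{Lem}\label{lem:finite}
Let $(z_1,\xi_1),\dots,(z_m,\xi_m)\in\partial f$. There are real numbers $a_1,\dots,a_m$ with $a_i-a_j\leq h_{\xi_i}(z_i-z_j)$ for all $i,j$.
\end{Lem}

\begin{proof}
Number the pairs so that $\lambda_i=\|\xi_i\|$ is non-decreasing. Put
\[
\ell_i(y)=f(z_i)+\langle\xi_i,y-z_i\rangle,\qquad F_k=\max(\ell_1,\dots,\ell_k).
\]
Then $F_k\leq f$, with equality at $z_1,\dots,z_k$. We construct real functions $\phi_1\leq\dots\leq\phi_m$ on $H$ such that
\begin{itemize}
\item[(a)] $\phi_k(z_i)=\phi_i(z_i)$ for $i\leq k$;
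\item[(b)] for every $c\geq0$, the function $\phi_k-cF_k$ is $L(c,\lambda_k)$-Lipschitz.
\end{itemize}
By \eqref{eq:ball} we can start with $\phi_1=\langle\eta,\cdot\rangle$, for any $\eta\in B(\xi_1)$.

Suppose that $\phi_{k-1}$ is constructed. Write $h=h_{\xi_k}$ and
\[
A=\{\ell_k\geq F_{k-1}\},\qquad A'=\{\ell_k\leq F_{k-1}\}.
\]
The set $A'$ contains $z_1,\dots,z_{k-1}$. For $y\in A$ and $w\in A'$ we have $F_{k-1}(y)-F_{k-1}(w)\leq\langle\xi_k,y-w\rangle$. By (b) and Lemma \ref{lem:L}$(i)$, for every $c\geq0$,
\[
\phi_{k-1}(y)-\phi_{k-1}(w)\leq c\langle\xi_k,y-w\rangle+L(c,\lambda_k)\|y-w\| .
\]
Taking the infimum over $c$, we obtain
\begin{equation}\label{eq:across}
\phi_{k-1}(y)\leq\phi_{k-1}(w)+h(y-w)\qquad(y\in A,\ w\in A').
\end{equation}
Define $\phi_k=\phi_{k-1}$ on $A'$, and
\[
\phi_k(y)=\inf_{w\in A'}\{\phi_{k-1}(w)+h(y-w)\}\qquad(y\in A).
\]
By \eqref{eq:across}, this infimum is at least $\phi_{k-1}(y)$, with equality when $y\in A\cap A'$. So $\phi_k$ is well defined, $\phi_k\geq\phi_{k-1}$, and (a) holds.

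To check (b), fix $c\geq0$. On $A'$ we have $\phi_k-cF_k=\phi_{k-1}-cF_{k-1}$, which is $L(c,\lambda_k)$-Lipschitz. On $A$ we have $F_k=\ell_k$, and for $y,y'\in A$ the subadditivity of $h$ gives
\[
\phi_k(y)-\phi_k(y')\leq h(y-y')\leq c\,(F_k(y)-F_k(y'))+L(c,\lambda_k)\|y-y'\| .
\]
Thus the Lipschitz bound holds on $A$ and on $A'$. Every segment from $A$ to $A'$ meets $A\cap A'$, so the bound holds on $H$. This completes the construction.

Set $a_i=\phi_m(z_i)$. Then $a_i=\phi_i(z_i)$ and $a_j\geq\phi_i(z_j)$ for all $i,j$. Moreover $F_i(z_i)=\ell_i(z_i)$ and $F_i(z_j)\geq\ell_i(z_j)$. Hence (b) gives
\[
a_i-a_j\leq c\langle\xi_i,z_i-z_j\rangle+L(c,\lambda_i)\|z_i-z_j\|
\]
for all $c\geq0$, and Lemma \ref{lem:L}$(ii)$ concludes.
\end{proof}

\begin{proof}[Proof of Proposition \ref{pro:key}]
Fix $(z_0,\xi_0)\in\partial f$ and put
\[
\phi(y)=\sup\Big\{-\sum_{i=0}^m h_{\xi_i}(z_i-z_{i+1})\Big\}.
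\]
The supremum runs over $m\geq0$ and $(z_1,\xi_1),\dots,(z_m,\xi_m)\in\partial f$, with $z_{m+1}=y$. As a supremum of continuous functions, $\phi$ is lower semicontinuous. Appending $(z,\xi)$ to a chain gives \eqref{eq:key}. By Lemma \ref{lem:finite}, the sum $\sum h_{\xi_i}(z_i-z_{i+1})$ is non-negative when $z_{m+1}=z_0$. So $\phi(z_0)\leq0$, and \eqref{eq:key} with $y=z_0$ shows that $\phi(z)<\infty$ whenever $\partial f(z)\neq\emptyset$.
\end{proof}

Now let $\theta$ and $\alpha$ be costs such that $G=\alpha'\circ(\theta')^{-1}$ is $C^1$ on $(0,\infty)$. With the notation \eqref{eq:S}, put
\[
K(\theta,\alpha)=\sup_{\lambda>0}\frac{R(\lambda)}{G(\lambda)} .
\]
For $\theta=\theta_q$ and $\alpha=\theta_p$ we have $G(u)=u^s$ and $S^2=\frac{(s-1)^2}{4s}G^2$, where
\begin{equation}\label{eq:s}
s=\frac{p-1}{q-1}.\qquad\text{Hence}\qquad K(\theta_q,\theta_p)=\frac{s+1}{2\sqrt s}=\frac{p+q-2}{2\sqrt{(p-1)(q-1)}} .
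\end{equation}
More generally, suppose that $\tau=uG'/G$ stays in $[1/b,b]$. The integrand in \eqref{eq:S} equals $\frac{(\tau-1)^2}{4\tau}(G^2)'$, so $K(\theta,\alpha)\leq(b+1)/(2\sqrt b)$.

For convex $f$, the infimum defining $Q^\theta_tf(x)$ is attained at a unique point $z=T_t(x)$, characterized by $\nabla\theta((x-z)/t)\in\partial f(z)$. We write $\alpha_K(r)=\alpha(Kr)$.

\begin{Cor}\label{cor:HL}
Assume that $K=K(\theta,\alpha)$ is finite. The function $\phi$ of Proposition \ref{pro:key} satisfies, for all $t>0$ and $x\in H$,
\[
Q_t^{\alpha}\phi(x)\leq\phi(T_t(x))+t\,\alpha\Big(\frac{x-T_t(x)}{t}\Big)\leq Q_t^{\alpha_K}\phi(x).
\]
\end{Cor}

\begin{proof}
Only the second inequality needs a proof. Let $z=T_t(x)$, $r=\|x-z\|/t$ and $\xi=\nabla\theta((x-z)/t)$, so that $G(\|\xi\|)=\alpha'(r)$. Every $\eta\in B(\xi)$ satisfies $\|\eta\|\leq K\alpha'(r)$ and $\langle\eta,x-z\rangle\geq tr\alpha'(r)$. By the convexity of $\alpha$,
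\[
h_\xi(z-y)\leq\alpha'(r)\big(K\|x-y\|-tr\big)\leq t\,\alpha_K\Big(\frac{x-y}{t}\Big)-t\,\alpha(r).
\]
Insert this in \eqref{eq:key} and take the infimum over $y$.
\end{proof}

\subsection{Comparison with the other costs}

\begin{The}\label{thm:main}
Let $\mu,\nu\in\cP_1(\RR^n)$ and let $\theta$ be a cost such that $\tbar_\theta(\nu|\mu)=\cT_\theta(\mu,\nu)<\infty$. Then the optimal plan for $\cT_\theta$ is unique and is given by a map $T$. For every cost $\alpha$ with $K=K(\theta,\alpha)<\infty$,
\[
\int\alpha(x-T(x))\,d\mu(x)\leq\cT_{\alpha_K}(\mu,\nu).
\]
In particular \eqref{eq:main} holds when $\theta=\theta_q$. For all $p,q\in(1,\infty)$, the constant in \eqref{eq:main} is the smallest one valid in every dimension, even among finitely supported measures.
\end{The}

\begin{Rem}
The same map serves for all $\alpha$. So, under the hypothesis of the theorem, classical costs are additive up to dilation:
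\[
\cT_\alpha+\cT_\beta\leq\cT_{\alpha+\beta}\leq\cT_{\alpha_{K(\theta,\alpha)}}+\cT_{\beta_{K(\theta,\beta)}}.
\]
\end{Rem}

We first recall how optimal weak plans produce convex functions. Statements of this kind are known \cite{GJ,BBP1,BPRS}. We include the short argument, a variant of the one in \cite{GM}, to avoid further moment assumptions.

\begin{Lem}\label{lem:opt}
Let $\pi$ be the law of a coupling $(X,Y)$ of $\mu,\nu\in\cP_1(\RR^n)$. Let $T$ be its barycentric map, and put $\xi(x)=\nabla\theta(x-T(x))$.

$(i)$ If $\pi$ is optimal for $\tbar_\theta(\nu|\mu)<\infty$, there is a convex $f$ such that, almost surely, $\xi(X)\in\partial f(Y)$ and $\xi(X)\in\partial f(T(X))$.

$(ii)$ If $\mu,\nu$ have finite support and $\xi(X)\in\partial f(Y)$ almost surely for some convex $f$, then $\pi$ is optimal for $\tbar_\theta(\nu|\mu)$.
\end{Lem}

\begin{proof}
$(i)$ Put $D=\id-T$, and let $\Gamma$ be the support of the law of $(Y,D(X))$. Suppose that finitely many points $(y_i,d_i)\in\Gamma$, indexed cyclically, satisfy
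\[
\delta:=\sum_i\langle\nabla\theta(d_i),y_{i+1}-y_i\rangle>0 .
\]
Let $\pi_i$ be $\pi$ conditioned on $(y,D(x))$ lying in a small ball around $(y_i,d_i)$, and let $\mu_i,\nu_i$ be its marginals. Put $\sigma=\sum_i(\mu_i\otimes\nu_{i+1}-\pi_i)$. For small $\epsilon>0$, the measure $\pi+\epsilon\sigma$ is a coupling of $\mu$ and $\nu$. Its barycentric map is $T+\epsilon w$, where $w$ is bounded and vanishes outside a set on which $D$ is bounded. The derivative of its weak cost at $\epsilon=0$ is therefore $-\int\langle\xi(x),y\rangle\,d\sigma$. If the balls are small this is close to $-\delta$, which contradicts optimality.

So $\{(y,\nabla\theta(d)):(y,d)\in\Gamma\}$ is cyclically monotone. By \cite[Theorem 24.8]{Roc} it is contained in $\partial f$ for some convex $f$. Given $X$, the point $Y$ lies in the closed convex set $\partial f^*(\xi(X))$, and hence so does its mean $T(X)$.

$(ii)$ Let $T'$ be the barycentric map of another coupling. By the Fenchel inequality, which is an equality on the support of $\pi$,
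\[
\int\langle\xi,T'\rangle\,d\mu\leq\int f^*(\xi)\,d\mu+\int f\,d\nu=\int\langle\xi,T\rangle\,d\mu .
\]
It remains to integrate $\theta(x-T'(x))\geq\theta(x-T(x))+\langle\xi(x),T(x)-T'(x)\rangle$.
\end{proof}

\begin{proof}[Proof of the inequality in Theorem \ref{thm:main}]
Take a plan optimal for $\cT_\theta$. Since the two costs agree, it is optimal for $\tbar_\theta$, and Jensen's inequality is an equality for it. By strict convexity it is concentrated on the graph of the optimal weak map $T$. This proves uniqueness, and $T_\#\mu=\nu$.

By Lemma \ref{lem:opt}$(i)$, there is a convex $f$ such that $T(x)$ is the minimizer in $Q_1^\theta f(x)$ for $\mu$-almost every $x$. Let $\phi$ be given by Corollary \ref{cor:HL}. Let $(X,Y)$ be any coupling of $\mu$ and $\nu$ with $\E\,\alpha_K(X-Y)<\infty$. The variables $U=\phi(T(X))$ and $U'=\phi(Y)$ have the same law and are almost surely finite, and
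\[
U-U'\leq\alpha_K(X-Y)-\alpha(X-T(X)).
\]
Let $U_N,U_N'$ be their truncations to $[-N,N]$. Then $\E(U_N-U'_N)=0$ and $U_N-U_N'\leq(U-U')_+\leq\alpha_K(X-Y)$. Fatou's lemma gives $\E(U-U')\geq0$. Hence $\E\,\alpha(X-T(X))\leq\E\,\alpha_K(X-Y)$, as required.
\end{proof}

\subsection{Optimality of the constant}\label{sec:sharp}

We now prove the last assertion of Theorem \ref{thm:main}. We may assume $p\neq q$. With $s$ as in \eqref{eq:s}, put $a=(s-1)/2$. Then $a>-1/2$, $a\neq0$, and the constant is $K=(a+1)/\sqrt{2a+1}$. We use finitely many vectors of $L^2(0,\infty)$, so the example lives in a Euclidean space.

\medskip
\noindent\textbf{Step 1.} \emph{A self-similar curve.} For $t>0$ let
\[
\xi_t=\one_{(0,t)},\qquad P_t(r)=t^{-a-1}\,\frac{1-(r/t)^a}{a}\,\one_{(0,t)}(r)\geq0 .
\]
Define $d_t$ by $\nabla\theta_q(d_t)=\xi_t$, so that $\|d_t\|^{p-1}=\|\xi_t\|^s=t^{a+1/2}$. The unitary dilation $v\mapsto b^{-1/2}v(\cdot/b)$ sends $\xi_t$ to $b^{-1/2}\xi_{bt}$ and $P_t$ to $b^{a+1/2}P_{bt}$. Hence, for fixed $b>1$, the positive numbers
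\[
M=\|P_t\|\,\|d_t\|^{p-1},\qquad M_b=\|P_{t/b}-P_t\|\,\|d_t\|^{p-1}
\]
do not depend on $t$. Neither does the angle $\gamma_b$ between $\xi_t$ and $\mathrm{sign}(a)(P_{t/b}-P_t)$.

Since $r^a\in L^2(0,2)$, dominated convergence shows that $t\mapsto P_t$ is differentiable in $L^2$ at $t=1$. Its derivative is $-w$, where
\[
w(r)=\frac{(a+1)-(2a+1)r^a}{a}\,\one_{(0,1)}(r),\qquad\|w\|=1,\qquad\langle w,\xi_1\rangle=\frac{a}{a+1}.
\]
So $\cos\gamma_b\to|a|/(a+1)$ and $\sin\gamma_b\to1/K$ as $b\downarrow1$. Take $b$ close enough to $1$ that $\kappa=\cos\gamma_b$ is positive.

\medskip
\noindent\textbf{Step 2.} \emph{A closed polygon.} Consider the polygon with vertices $0,P_1,P_b,\dots,P_{b^m},0$. Give each main edge $[P_{t/b},P_t]$ the label $t$. Give the closing edges $[0,P_1]$ and $[P_{b^m},0]$ the labels $1$ and $b^m$. Orient the polygon so that each main edge makes the angle $\gamma_b$ with its vector $\xi_t$. Let
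\[
f(y)=\max\big(0,\langle\xi_1,y\rangle,\langle\xi_b,y\rangle,\dots,\langle\xi_{b^m},y\rangle\big).
\]
A point $y$ of an edge labelled $t$ is a non-negative function vanishing outside $(0,t)$. Hence $\xi_t\in\partial f(\Lambda y)$ for all $\Lambda>0$.

\medskip
\noindent\textbf{Step 3.} \emph{The measures.} Dilate the polygon by a large factor $\Lambda$. Cut an edge of label $t$ and original length $l$ into $\lceil\Lambda l/(\kappa\|d_t\|)\rceil$ equal steps. This gives a periodic sequence $(z_k)$. Put $x_k=z_k+d_t$, where $t$ is the label of $[z_k,z_{k+1}]$. Let $\mu$ and $\nu$ be the empirical measures of $(x_k)$ and $(z_k)$ over one period.

The point $z_k$ is the minimizer in $Q_1^{\theta_q}f(x_k)$, so $T(x_k)=z_k$ defines a map. By Lemma \ref{lem:opt}$(ii)$ it is optimal for the weak cost. Therefore $\wbar_q(\nu|\mu)=W_q(\mu,\nu)$, and $T$ is the optimal map.

We compare $T$ with the coupling that sends $x_k$ to $z_{k+1}$. As $\Lambda\to\infty$, the sum of $\kappa\Lambda^{-1}\|x_k-z_k\|^p$ over an edge tends to $M_b$ for a main edge, and to $M$ for a closing edge. On a main edge, $z_{k+1}-z_k$ tends to the orthogonal projection of $d_t$ on the direction of the edge, so $\|x_k-z_{k+1}\|\to\|d_t\|\sin\gamma_b$. On a closing edge, $\|x_k-z_{k+1}\|\leq2\|d_t\|$. Consequently
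\[
\liminf_{\Lambda\to\infty}\frac{\|T-\id\|_{L^p(\mu)}^p}{W_p(\mu,\nu)^p}\geq\frac{mM_b}{mM_b\sin^p\gamma_b+2^{p+1}M}.
\]
Let $m\to\infty$ and then $b\downarrow1$. The right-hand side tends to $K^p$, which completes the proof of Theorem \ref{thm:main}.\qed

\section{Weak transport between arbitrary measures}

In general the optimal weak map does not send $\mu$ to $\nu$, but to a measure that is smaller in the convex order. The test functions must then respect this order, and the sign of $p-q$ starts to matter.

\begin{The}\label{thm:weak}
Let $p,q\in(1,\infty)$ and $s=(p-1)/(q-1)$. Let $\mu,\nu\in\cP_1(\RR^n)$ satisfy $\wbar_q(\nu|\mu)<\infty$, and let $T$ be the optimal weak map for $\theta_q$.
\begin{itemize}
\item[(i)] If $p\geq q$, then
\[
\|T-\id\|_{L^p(\mu)}\leq(2s-1)\,W_p(\mu,\nu).
\]
If also $p\geq2$, the constant can be replaced by $s/\sqrt{2s-1}$.
\item[(ii)] If $p\leq q$ and $\wbar_q(\nu|\mu)=W_q(\mu,\nu)$, then
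\[
W_p(\mu,\nu)\leq\|T-\id\|_{L^p(\mu)}\leq\frac{s+1}{2s}\,\wbar_p(\nu|\mu).
\]
\end{itemize}
\end{The}

\begin{Rem}
For $s\geq1$ we have $s/\sqrt{2s-1}\leq\sqrt2\,(s+1)/(2\sqrt s)$. By Theorem \ref{thm:main}, the second constant in (i) is therefore within a factor $\sqrt2$ of the best one.
\end{Rem}

\subsection{Lipschitz truncation of a convex function}

\begin{Lem}\label{lem:trunc}
Let $f$ be convex on $\RR^n$, and let $\lambda_0$ be the distance from $0$ to $\{f^*<\infty\}$. For every $\lambda>0$ with $\lambda\neq\lambda_0$, there is a convex $\lambda$-Lipschitz function $f_\lambda$ with the following properties, for all $(z,\xi)\in\partial f$.

$(i)$ If $\|\xi\|\leq\lambda$, then $f_\lambda\leq f$ everywhere, $f_\lambda(z)=f(z)$ and $\xi\in\partial f_\lambda(z)$.

$(ii)$ If $\|\xi\|>\lambda$, then some $\eta\in\partial f_\lambda(z)$ satisfies $\langle\eta,\xi\rangle\geq\lambda^2$.
\end{Lem}

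\begin{proof}
Suppose first that $\lambda<\lambda_0$, so that $(i)$ is void. Let $\eta_0$ be the point of least norm in the closure of $\{f^*<\infty\}$. Then $\langle\eta_0,\xi\rangle\geq\lambda_0^2$, and $f_\lambda=(\lambda/\lambda_0)\langle\eta_0,\cdot\rangle$ satisfies $(ii)$.

If $\lambda>\lambda_0$, take
\[
f_\lambda(y)=\max_{\|\eta\|\leq\lambda}\{\langle\eta,y\rangle-f^*(\eta)\},
\]
which is the Hopf--Lax transform of $f$ for $\lambda\|\cdot\|$. Property $(i)$ is immediate. For $(ii)$, note that the concave function $k=\langle\cdot,z\rangle-f^*$ attains its global maximum at $\xi$. Among the maximizers of $k$ on the ball of radius $\lambda$, let $\eta$ be the closest to $\xi$. Then $\eta\in\partial f_\lambda(z)$. On the segment $(\eta,\xi]$ we have $k\geq k(\eta)$, so this segment lies outside the ball. Hence $\|\eta\|=\lambda$ and $\langle\eta,\xi-\eta\rangle\geq0$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:weak}}

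The case $p=q$ is trivial. Let $(X,Y')$ be an optimal weak plan, and let $f$ be given by Lemma \ref{lem:opt}$(i)$. Put $D=X-T(X)\in L^q$ and $\xi=\nabla\theta_q(D)$, so that $\|\xi\|^s=\|D\|^{p-1}$. Write $e=D/\|D\|$. Quotients with zero denominator are taken to be $0$, and $\lambda$ is always positive and different from $\lambda_0$.

\begin{proof}[Proof of (i)]
Let $(X,Y)$ be a coupling of $\mu$ and $\nu$ with $V=Y-X\in L^p$, and put $Z=Y-T(X)=D+V$. The variable $\|\xi\|\|Z\|$ is integrable. We claim that
\begin{equation}\label{eq:level}
\E\big[\one_{\|\xi\|>\lambda}\big(\langle\xi,Z\rangle-\lambda\|Z\|\big)\big]\leq0 .
\end{equation}

Let $g=f-f_\lambda$. If $\|\xi\|>\lambda$, then $g(Y)-g(T(X))\geq\langle\xi,Z\rangle-\lambda\|Z\|$, because $\xi\in\partial f(T(X))$ and $f_\lambda$ is $\lambda$-Lipschitz. If $\|\xi\|\leq\lambda$, then $g(Y)\geq0=g(T(X))$. So $g(Y)-g(T(X))$ dominates the integrand in \eqref{eq:level}.

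On the other hand, $f(Y')=f(T(X))+\langle\xi,Y'-T(X)\rangle$, since $\xi$ is a subgradient at both points. As $f_\lambda$ is convex, $\E[g(Y')|X]\leq g(T(X))$. The function $g_N=\min(g,N)$ has at most linear growth in absolute value, and Jensen's inequality gives
\[
\E\,g_N(Y)=\E\,g_N(Y')\leq\E\,g_N(T(X)).
\]
Since $g_N(Y)-g_N(T(X))\geq-2\|\xi\|\|Z\|$, Fatou's lemma proves \eqref{eq:level}.

Here $s>1$. Integrate \eqref{eq:level} against $(s-1)\lambda^{s-2}d\lambda$ on $(0,N)$. With $\kappa=(s-1)/s$ and $\omega=\min(\|\xi\|,N)^{s-1}\|\xi\|$, and using $\min(\|\xi\|,N)^s\leq\omega$, we find
\begin{equation}\label{eq:omega}
\E\big[\omega\,(\langle e,Z\rangle-\kappa\|Z\|)\big]\leq0 .
\end{equation}
The factor in parentheses is at least $(1-\kappa)\|D\|-(1+\kappa)\|V\|$. Also $\omega\leq\|D\|^{p-1}$, so that $\omega^{p/(p-1)}\leq\omega\|D\|$. By H\"older's inequality,
\[
\E[\omega\|D\|]\leq(2s-1)\,\E[\omega\|V\|]\leq(2s-1)\big(\E[\omega\|D\|]\big)^{1-1/p}\|V\|_{L^p}.
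\]
The left-hand side is finite. Letting $N\to\infty$ gives $\|D\|_{L^p}\leq(2s-1)\|V\|_{L^p}$.

Now that $D\in L^p$, inequality \eqref{eq:omega} holds with $\omega=\|D\|^{p-1}$. Moreover
\begin{align*}
2\|D\|\big(\langle e,Z\rangle-\kappa\|Z\|\big)&=\|D\|^2+\|Z\|^2-\|V\|^2-2\kappa\|D\|\|Z\|\\
&\geq(1-\kappa^2)\|D\|^2-\|V\|^2 .
\end{align*}
For $p\geq2$ we deduce $(1-\kappa^2)\E\|D\|^p\leq\E[\|D\|^{p-2}\|V\|^2]$. Since $1-\kappa^2=(2s-1)/s^2$, H\"older's inequality gives the second constant.
\end{proof}

\begin{proof}[Proof of (ii)]
Here $0<s<1$, and $T_\#\mu=\nu$ by Theorem \ref{thm:main}. This gives the first inequality. Let $T'$ be the barycentric map of any coupling, and put $V=T'(X)-X$ and $\rho=\min(\lambda,\|\xi\|)$. Lemma \ref{lem:trunc} provides $\eta\in\partial f_\lambda(T(X))$ with $\|\eta\|\leq\rho$ and $\langle\eta,\xi\rangle\geq\rho^2$. Hence
\[
f_\lambda(T'(X))-f_\lambda(T(X))\geq\langle\eta,D+V\rangle\geq\rho^2\frac{\|D\|}{\|\xi\|}-\rho\|V\| .
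\]
By Jensen's inequality, $\E f_\lambda(T'(X))\leq\int f_\lambda\,d\nu=\E f_\lambda(T(X))$. Therefore
\begin{equation}\label{eq:low}
\E\big[\rho^2\|D\|/\|\xi\|\big]\leq\E\big[\rho\|V\|\big].
\end{equation}
Integrate against $\lambda^{s-2}d\lambda$ on $(0,\infty)$, using
\[
\int_0^\infty\rho^2\lambda^{s-2}d\lambda=\frac{2\|\xi\|^{s+1}}{1-s^2},\qquad\int_0^\infty\rho\,\lambda^{s-2}d\lambda=\frac{\|\xi\|^s}{s(1-s)} .
\]
We obtain $\E\|D\|^p\leq\frac{s+1}{2s}\E[\|D\|^{p-1}\|V\|]$. As $D\in L^q\subset L^p$, H\"older's inequality concludes.
\end{proof}

\begin{Rem}
For $q=2$ the same inequalities give endpoint estimates. In the situation of (ii), \eqref{eq:low} yields
\[
\lambda\,\mu(\|T-\id\|\geq\lambda)\leq\wbar_1(\nu|\mu).
\]
For arbitrary measures, suppose that some coupling has $\|X-Y\|\leq w$, with $w>0$. The integrand in \eqref{eq:level} is then at least $\frac12\one_{\|D\|>\lambda}(\|D\|^2-\lambda^2-w^2)$. So $F(t)=\E(\|D\|^2-t)_+$ satisfies $F\leq-w^2F'$ almost everywhere, and $F(0)\leq w^2$. Hence $F(t)\leq w^2e^{-t/w^2}$, and
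\[
\mu(\|T-\id\|\geq rw)\leq e^{1-r^2}\qquad(r\geq1).
\]
\end{Rem}

\subsection{Counterexamples in the plane}

\begin{Pro}\label{pro:counter}
Let $p,q\in(1,\infty)$ and $C>0$. Each of the following occurs for some finitely supported $\mu,\nu$ on $\RR^2$.
\begin{itemize}
\item[(i)] If $p<q$, the optimal weak map for $\theta_q$ satisfies $\|T-\id\|_{L^p(\mu)}>CW_p(\mu,\nu)$.
\item[(ii)] If $p>q$, then $\wbar_q(\nu|\mu)=W_q(\mu,\nu)$ and $W_p(\mu,\nu)>C\wbar_p(\nu|\mu)$.
\item[(iii)] If $p<q$, no barycentric map $T$ satisfies both $\|T-\id\|_{L^p(\mu)}\leq C\wbar_p(\nu|\mu)$ and $\|T-\id\|_{L^q(\mu)}\leq C\wbar_q(\nu|\mu)$.
\end{itemize}
\end{Pro}

\begin{proof}
Let $N$ be a large integer, $b=N^{1/q}$ and $\delta=b/N=b^{1-q}$. Put
\[
y_j^\pm=(\pm j,j\delta)\quad(0\leq j\leq N),\qquad f(y)=\max(|y_1|,y_2/\delta).
\]
Both $\nabla\theta_q(\pm e_1)=\pm e_1$ and $\nabla\theta_q(be_2)=e_2/\delta$ belong to $\partial f(y_j^\pm)$. Let $J$ be uniform on $\{0,\dots,N\}$, and let $\epsilon$ be an independent fair sign. In (i) and (ii), $\nu$ is the law of $Y=y_J^\epsilon$, and indices are taken modulo $N+1$.

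\smallskip
(i) Let $\mu$ be the law of $X$, where $X=Y+\epsilon e_1$ if $J<N$, and $X=2be_2$ if $J=N$. Then $X-\E[Y|X]$ equals $\epsilon e_1$ in the first case and $be_2$ in the second. By Lemma \ref{lem:opt}$(ii)$ this plan is optimal for $\tbar_{\theta_q}$, and $\|T-\id\|\geq1$ everywhere. But the coupling $(X,y_{J+1}^\epsilon)$ gives
\[
W_p(\mu,\nu)^p\leq\delta^p+\frac{(2b)^p}{N+1}\longrightarrow0 .
\]

(ii) Now let $X=Y+\epsilon e_1$ if $J\geq1$, and $X=be_2$ if $J=0$. This plan is given by a map $T$, and it is optimal for $\tbar_{\theta_q}$ by the same lemma. So $\wbar_q=W_q$. Since $\|T-\id\|_{L^p(\mu)}^p\geq b^p/(N+1)\to\infty$, Theorem \ref{thm:main} shows that $W_p\to\infty$. In the coupling $(X,y^\epsilon_{J-1})$, the barycentric map fixes $be_2$ and moves the other points by at most $3$. So $\wbar_p\leq3$.

\smallskip
(iii) Let $m\leq1/2$ be small. Put $\tau=\frac12(\frac1p-\frac1q)$, $b=m^{\tau-1/p}$ and $A=(1-m)/m$. Let $\mu$ give mass $(1-m)/2$ to each of $\pm e_1$, and mass $m/2$ to each of $\pm be_2$. Let $\nu$ give mass $1-m$ to $0$, and mass $m/4$ to each corner $(\pm A,\pm b)$.

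One coupling sends $\pm e_1$ to $0$, and spreads $\pm be_2$ over the two corners at its height. It gives $\wbar_q\leq1$. Another sends $\pm be_2$ to $0$, and uses $\pm e_1$ to fill the two corners on its side, the remaining mass going to $0$. Its barycentric map fixes $\pm e_1$, so $\wbar_p\leq bm^{1/p}=m^\tau$.

Let $T$ be any barycentric map. Let $d_1$ and $d_2$ be the averages of $\|T-\id\|$ over $\{\pm e_1\}$ and over $\{\pm be_2\}$. For the convex function $g(y)=\max(|y_1|/A,|y_2|/b)$,
\[
m(1-d_1)+m(1-d_2/b)\leq\int g\circ T\,d\mu\leq\int g\,d\nu=m .
\]
Hence $d_1\geq1/2$ or $d_2\geq b/2$. In the first case $\|T-\id\|_{L^p(\mu)}\geq1/4$. In the second, $\|T-\id\|_{L^q(\mu)}\geq m^{-\tau}/2$. Let $m\to0$.
\end{proof}

In (iii), take $\alpha(r)=(r/\wbar_p)^p$ and $\beta(r)=(r/\wbar_q)^q$. Then $\tbar_\alpha=\tbar_\beta=1$, while $\tbar_{\alpha+\beta}$ is arbitrarily large.

\section{Applications}
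\subsection{Brenier maps that are contractions}

For measures with second moments, $\wbar_2(\nu|\mu)=W_2(\mu,\nu)$ holds if and only if $\nu=T_\#\mu$ for a $1$-Lipschitz gradient $T$ of a convex function on $\RR^n$ \cite{GJ}. For every such map, Theorem \ref{thm:main} gives
\begin{equation}\label{eq:contr}
\|T-\id\|_{L^p(\mu)}\leq\frac{p}{2\sqrt{p-1}}\,W_p(\mu,\nu),\qquad1<p<\infty,
\end{equation}
with the best constant. By Caffarelli's theorem \cite{Caf}, this covers the Brenier map from a standard Gaussian measure to any probability measure with a log-concave density relative to it. For $p=4$, for instance, such a map is within $16\%$ of the optimum in every dimension.

The Lipschitz constant $1$ is an exact threshold.

\begin{Exe}
Let $p\neq2$. Let $\omega$ be a smooth function of mean zero on the unit circle of $\RR^2$. Choose $\psi\in C_c^\infty(\RR^2)$ whose gradient on the circle is $\omega$ times the unit tangent. Let $c(t)$ run around the circle with a smooth speed $v>0$, and let $\tau$ be its period divided by $N$. Put
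\[
z_k=c(k\tau)/\tau,\qquad x_k=z_k+\nabla\psi(\tau z_k),
\]
with empirical measures $\nu$ and $\mu$. For large $N$, the inverse $T$ of $z\mapsto z+\nabla\psi(\tau z)$ is the gradient of a convex function. It is $(1+O(\tau))$-Lipschitz and sends $x_k$ to $z_k$. Comparing it with $x_k\mapsto z_{k+1}$, we find
\[
\liminf_{N\to\infty}\frac{\|T-\id\|^p_{L^p(\mu)}}{W_p(\mu,\nu)^p}\geq\frac{\int|\omega|^p/v}{\int|v-\omega|^p/v},
\]
where the integrals are taken in arc length. For $v=\sqrt{\omega^2+\epsilon}$ and $\epsilon\to0$, the quotient tends to $2^{-p}\int|\omega|^{p-1}/\int\omega_-^{p-1}$. This is unbounded among functions of mean zero: concentrate $\omega_+$ if $p>2$, and $\omega_-$ if $p<2$. So no version of \eqref{eq:contr} holds for Lipschitz constants larger than $1$.
\end{Exe}

\subsection{Links with gradient flows}

Let $f$ be convex on a Hilbert space $H$, and consider
\begin{equation}\label{eq:flow}
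u'(t)+\partial f(u(t))\ni g(t)\quad\text{for almost every }t\in(0,1),\qquad u(0)=u_0 .
\end{equation}
Brezis \cite[Theorem 3.6]{Bre} proved that $g\in L^2$ and $f(u_0)<\infty$ imply $u'\in L^2$. For linear equations the $L^p$ version is due to de Simon \cite{DeS}. We are not aware of an earlier version for general convex $f$ and $p\neq2$.

\begin{The}
Let $1<p<\infty$ and $g\in L^p(0,1;H)$, and let $u_0$ minimize $f$. Then \eqref{eq:flow} has a unique solution $u\in W^{1,p}(0,1;H)$, and the subgradient $\xi=g-u'$ satisfies
\[
\|\xi\|_{L^p(0,1;H)}\leq\frac{p}{2\sqrt{p-1}}\,\|g\|_{L^p(0,1;H)} .
\]
This is the best constant valid for all $H$ and $f$.
\end{The}

\begin{proof}
Write $K=K(\theta_2,\theta_p)$, and take $\phi$ from Proposition \ref{pro:key} with $G(r)=r^{p-1}$. Since $(u_0,0)\in\partial f$, inequality \eqref{eq:key} shows that $u_0$ minimizes $\phi$.

Let $\epsilon=1/N$, and let $g_k$ be the mean of $g$ on $((k-1)\epsilon,k\epsilon)$. The implicit Euler scheme is
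\[
u_k+\epsilon\xi_k=u_{k-1}+\epsilon g_k,\qquad\xi_k\in\partial f(u_k).
\]
In other words, $u_k$ is the minimizer in $Q_\epsilon^{\theta_2}f(u_{k-1}+\epsilon g_k)$. Corollary \ref{cor:HL} gives
\[
\phi(u_k)+\frac\epsilon p\|\xi_k\|^p\leq\phi(u_{k-1})+\frac\epsilon pK^p\|g_k\|^p .
\]
Summing over $k$, we get $\sum\epsilon\|\xi_k\|^p\leq K^p\|g\|_{L^p}^p$.

The piecewise affine interpolations of $(u_k)$ are therefore bounded in $W^{1,p}$. They converge uniformly to the mild solution $u$, and an absolutely continuous mild solution is the unique strong solution; see \cite[Section 4.1]{Bar} and \cite[Chapter III]{Bre}. So $u\in W^{1,p}$, and the estimate passes to the weak limit.

For optimality, take $q=2$ in Section \ref{sec:sharp}. The function $f$ there is minimal at $0$. Let $u$ start at $0$ and run once around the polygon against its orientation, with speed $\kappa\|\xi_t\|$ on the edge labelled $t$. Put $g=u'+\xi_t$ on that edge. Then $\|g\|=\|\xi_t\|\sin\gamma_b$ on the main edges, and $\|g\|\leq2\|\xi_t\|$ on the closing ones. As $f$ is positively homogeneous, a dilation of the polygon makes the total time equal to $1$. The quotient $\|\xi\|_{L^p}^p/\|g\|_{L^p}^p$ is at least the one found in Step 3, which tends to $K^p$.
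\end{proof}

If $u_0$ is any point with a subgradient $\xi_0$, the theorem applies to $f-\langle\xi_0,\cdot\rangle$ and $g-\xi_0$.

\end{document}
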